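\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ic}{I_{\max}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}

\begin{document}

\begin{flushleft}
{\Large\textbf{Travel Between Safe Regions and the Convexity of Admissible and Robust Invariant Sets}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Suppose that each of several regions can, on its own, keep its proportion of infectives below a common hard cap. We ask whether this remains true when people travel between the regions, independently of their disease status. The answer depends on whether the admissible and maximal robust positively invariant (MRPI) sets are convex, once we discard the disease-free states that every small seed of infection makes unsafe. We prove that for the SEIR model with bounded contact and removal rates they always are, because the square of the epidemic peak is a convex function of the initial state. This determines both sets exactly for any number of SIR or SEIR regions with common parameter bounds, under arbitrary travel. We then show that these two models are exceptional. For a chain of three or more infected stages with arbitrary fixed rates, both sets are nonconvex for every cap at which they are nontrivial, except for one family of rates that reduces linearly to the SEIR model. With enough latent stages and a large enough reproduction number, mixing with immune people can multiply the peak by an arbitrarily large factor.

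\section{Introduction}

Set-based methods decide from the present state of an epidemic whether a hard cap on the infectives can be respected \cite{LarS16,EstALetal20}. Esterhuizen, L\'evine and Streif \cite{ELS} carried this out for the SIR and SEIR models, using the theory of barriers \cite{DonL13,EstAS20}. They described the \emph{admissible set}, from which some intervention respects the cap, and the \emph{maximal robust positively invariant set} (MRPI), from which every intervention does.

These guarantees concern a closed population. A natural use of them is to declare a region safe when its state lies in the MRPI, and then to allow travel among safe regions. We ask whether this is sound. Travel averages the states of the regions, and incidence is a product of susceptibles and infectives. A region with many susceptibles and a region with many infectives thus generate more infections together than apart. The question turns out to be whether the sets are \emph{convex}.

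For the SIR model the sets are planar and bounded by explicit concave curves, see \cite{AFG}, and convex planar sets have also been constructed for a delayed SIR model \cite{BDF}. No such formula is available for the SEIR model. Its sets are computed as families of barrier curves \cite{ELS}, the predictive controller of \cite{Sau} uses a box inside the MRPI as its terminal set, and the recent paper \cite{NT} bounds the peak from above by comparison with a linear system. For models with several infective stages the peak has been studied through approximations \cite{TGR}. Convexity of a different quantity, the effective reproduction number, is the subject of \cite{DDZ}. To our knowledge, the convexity of the exact sets has not been decided for the SEIR model or for longer chains.

We borrow three ideas. Convex invariant sets survive diffusive coupling, as shown by Weinberger \cite{Wei} and by Chueh, Conley and Smoller \cite{CCS}. The removed compartment can serve as a clock \cite{KM}, and a change of variable of this kind reduces the SEIR model to an Abel equation \cite{Yos}. Finally, order-preserving equations with a convex right-hand side have solutions that are convex in the data \cite{KMS}. The SEIR vector field is not convex, but we observe that the Abel equation for the \emph{square} of the infectives is convex, jointly in the unknown and in the initial state of the epidemic.

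Our contributions are the following.
\begin{itemize}
\item The squared peak of the SEIR model is convex in the initial state. Hence both sets are convex for all parameters, up to a segment of disease-free states (Theorem~\ref{thm:convex}).
\item We determine both sets exactly for networks of SIR or SEIR regions with a common cap and common parameter bounds, under arbitrary travel that does not depend on disease status. No computation beyond that for one region is needed (Theorem~\ref{thm:network}).
\item Among chains of latent and equally infective stages, the only models whose sets are convex for all caps and contact rates are SIR, SEIR, and one family that reduces linearly to SEIR. Every other chain with at least three stages fails at every nontrivial cap (Theorem~\ref{thm:staged}). No safety factor independent of the model repairs the failure (Proposition~\ref{prop:dilution}).
\item The affine feedback of \cite{ELS} preserves convexity for the SIR model. It destroys the convexity of a nontrivial SEIR MRPI if it more than halves the contact rate at the cap (Section~\ref{sec:imperfect}).
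\end{itemize}

Section~\ref{sec:models} introduces the models and three problems, and Section~\ref{sec:travel} relates travel to convexity. The problems are treated in Sections~\ref{sec:perfect}, \ref{sec:staged} and \ref{sec:imperfect}. Section~\ref{sec:examples} gives examples and Section~\ref{sec:discussion} discusses what remains open.

\section{The Epidemic Models}\label{sec:models}

\subsection{SIR, SEIR and Staged Models}

The \emph{staged model} of type $(m,n)$ has $m\geq0$ latent stages followed by $n\geq1$ infective stages. With $d\triangleq m+n$ and rates $k_1,\dots,k_d>0$ it reads:
\begin{equation}\label{eq:staged}
\dot S=-\beta SI,\qquad \dot y_1=\beta SI-k_1y_1,\qquad \dot y_i=k_{i-1}y_{i-1}-k_iy_i\quad(2\leq i\leq d),
\end{equation}
where $I\triangleq y_{m+1}+\dots+y_d$. Such chains are the usual way to model latent and infective periods that are not exponentially distributed \cite{WRK}. The state $x=(S,y_1,\dots,y_d)$ evolves in $\Pi\triangleq\{x\geq0:|x|_1\leq1\}$, and $|x|_1$ is nonincreasing. The input is a measurable contact rate $\beta(t)\in[\beta_{\min},\beta_{\max}]$. All bounds on rates in this paper are positive and finite, and lower and upper bounds may coincide.

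Type $(0,1)$, with $k_1=\gamma$, is the \emph{perfect SIR model} of \cite{ELS}. Type $(1,1)$ is the SEIR model:
\begin{equation}\label{eq:SEIR}
\dot S=-\beta SI,\qquad \dot E=\beta SI-\eta E,\qquad \dot I=\eta E-\gamma I.
\end{equation}
In the \emph{perfect SEIR model}, $\gamma(t)\in[\gamma_{\min},\gamma_{\max}]$ is a second input.

Fix a cap $\Ic\in\,]0,1[$. The \emph{imperfect} models of \cite{ELS} use the feedbacks
\begin{equation}\label{eq:feedback}
\hat\beta(I)=\beta_{\max}-(\beta_{\max}-\beta_{\min})\frac{I}{\Ic},\qquad
\hat\gamma(I)=\gamma_{\min}+(\gamma_{\max}-\gamma_{\min})\frac{I}{\Ic},
\end{equation}
which we hold constant for $I\geq\Ic$. The imperfect SIR model has $\beta=\hat\beta(I)$ and the uncertain input $\gamma(t)\in[\gamma_{\min},\gamma_{\max}]$. The imperfect SEIR model has $\beta=\hat\beta(I)$, $\gamma=\hat\gamma(I)$ and the uncertain input $\eta(t)\in[\eta_{\min},\eta_{\max}]$.

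\subsection{The Sets}

Write any of these models as $\dot x=f(x,u)$ with $u(t)\in U$, and let $G_\Pi\triangleq\{x\in\Pi:I\leq\Ic\}$.

\begin{definition}
The \emph{admissible set} $\A$ consists of the initial states for which the solution stays in $G_\Pi$ for some input. The \emph{MRPI} $\M$ consists of those for which it stays in $G_\Pi$ for every input. A set is \emph{trivial} if it equals $G_\Pi$.
\end{definition}

For the imperfect models we only consider $\M$. This set is closed by continuous dependence on the initial state. The set $\A$ is closed because $f$ is smooth and affine in $u$, $U$ is compact and convex, and solutions are bounded \cite{DonL13}.

Both sets contain the disease-free segment $\Z\triangleq\{x\in\Pi:y=0\}$, including those of its points at which any small seed would cause a breach. We discard such points by taking closures:
\[
\A^*\triangleq\overline{\A\setminus\Z}\subset\A,\qquad \M^*\triangleq\overline{\M\setminus\Z}\subset\M .
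\]
The set $\Pi\setminus\Z$ is convex and positively invariant. Thus $\M\setminus\Z$, and by continuity $\M^*$, is positively invariant for every input.

\subsection{On Travel Between Regions}

Consider $N\geq2$ regions, each with its own input $u^j(t)\in U$. Let $w_{jl}(t)\geq0$ be the rate at which people arrive in region $j$ from region $l$, divided by the current population of region $j$. If travel is independent of disease status, the proportions satisfy:
\begin{equation}\label{eq:network}
\dot x^j=f(x^j,u^j)+\sum_{l\neq j}w_{jl}(t)\,(x^l-x^j),\qquad j=1,\dots,N.
\end{equation}
A \emph{travel schedule} is any measurable, locally bounded family $w_{jl}\geq0$. It need not be symmetric.

Let $\M_N$ be the set of initial states of \eqref{eq:network} from which all regions stay in $G_\Pi$ for every travel schedule and all inputs. Let $\A_N$ be the set from which, for every travel schedule, some inputs achieve this. We say that $\M$ \emph{tolerates travel} if $\M_N=(\M^*)^N\cup\Z^N$ for all $N\geq2$, and likewise for $\A$.

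\begin{problem}\label{pb1}
Do the sets of the perfect SIR and SEIR models tolerate travel?
\end{problem}
\begin{problem}\label{pb2}
For which staged models are the sets convex, and when can travel between safe regions cause a breach?
\end{problem}
\begin{problem}\label{pb3}
Does the answer to Problem~\ref{pb1} survive the feedback \eqref{eq:feedback}?
\end{problem}

Table~\ref{table} collects the results.

\begin{table}[h]
\centering
\caption{Convexity of $\A^*$ and $\M^*$ (only $\M^*$ for Problem~\ref{pb3}).}\label{table}
\begin{tabular}{||c|l||l||}
\hline
Problem & Model & Convex?\\ \hline
1 & Perfect SIR and SEIR & always\\ \hline
2 & Type $(1,2)$ with $k_1=k_2+k_3$ & always\\ \hline
2 & Any other model with $m+n\geq3$ & only when trivial\\ \hline
2 & Type $(0,2)$ & not if $\beta_{\min}\Ic>k_1+k_2$\\ \hline
3 & Imperfect SIR & always\\ \hline
3 & Imperfect SEIR with $\beta_{\max}>2\beta_{\min}$ & only when trivial\\ \hline
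\end{tabular}
\end{table}

\section{Travel and Convex Sets}\label{sec:travel}

This section adapts the invariant region principle of \cite{Wei,CCS} to \eqref{eq:network}.

\begin{proposition}\label{prop:invariant}
Let $f$ be any vector field that is locally Lipschitz in the state, uniformly in $u\in U_0$. Let $K$ be closed, convex and positively invariant under $f(\cdot,u)$ for each constant $u\in U_0$. Then $K^N$ is positively invariant under \eqref{eq:network} for every travel schedule and all inputs with values in $U_0$.
\end{proposition}
\begin{proof}
Let $p^j$ be the Euclidean projection of $x^j$ onto $K$ and $D_j\triangleq\|x^j-p^j\|$. Then $\frac12\frac{d}{dt}D_j^2=\langle x^j-p^j,\dot x^j\rangle$ almost everywhere, and $\langle x^j-p^j,q-p^j\rangle\leq0$ for all $q\in K$. Letting $q$ run along the solution from $p^j$ with constant input gives $\langle x^j-p^j,f(p^j,u^j)\rangle\leq0$. Taking $q=p^l$ gives $\langle x^j-p^j,x^l-x^j\rangle\leq D_jD_l$. On a compact time interval, with a Lipschitz constant $L$, we therefore have
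\[
\tfrac12\tfrac{d}{dt}D_j^2\leq LD_j^2+\sum_{l\neq j}w_{jl}D_jD_l .
\]
Gronwall's inequality for $\sum_jD_j^2$ completes the proof.
\end{proof}

In particular, solutions of \eqref{eq:network} remain in $\Pi^N$ and exist for all $t\geq0$.

\begin{proposition}\label{prop:mixing}
Consider any model of Section~\ref{sec:models}.
\begin{itemize}
\item[(i)] If $(x^1,\dots,x^N)\in\M_N$, then every segment $[x^j,x^l]$ lies in $\M$. The same holds for $\A$.
\item[(ii)] $\M_N\subset(\M^*)^N\cup\Z^N$ and $\A_N\subset(\A^*)^N\cup\Z^N$.
\item[(iii)] $\M$ tolerates travel if and only if $\M^*$ is convex. If $\A$ tolerates travel, then $\A^*$ is convex.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Let $j\neq l$ and $\theta\in[0,\frac12[$. Put $w_{jl}=w_{lj}=-\ln(1-2\theta)/(2\delta)$ on $[0,\delta]$, with no other travel. Since $f$ is bounded on $\Pi\times U$, region $j$ is at $(1-\theta)x^j+\theta x^l+O(\delta)$ at time $\delta$, uniformly in the inputs. It is isolated afterwards, so this state lies in $\M$ (respectively in $\A$, for suitable inputs). Let $\delta\to0$, use closedness, and exchange $j$ and $l$.

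(ii) Suppose that $x^l\notin\Z$. By (i), each $x^j$ is a limit of points $(1-\theta)x^j+\theta x^l$ of $\M\setminus\Z$ (respectively $\A\setminus\Z$).

(iii) If $\M$ tolerates travel, then (i) shows that $\M\setminus\Z$ is convex, and hence so is its closure. The same applies to $\A$. The converse for $\M$ follows from (ii), Proposition~\ref{prop:invariant} and the invariance of $\Z^N$.
\end{proof}

\section{Analysis of the Perfect SIR and SEIR Models (Problem~\ref{pb1})}\label{sec:perfect}

\subsection{The Squared Peak}

In this subsection $x=(S_0,E_0,I_0)$ ranges over the whole orthant $\RR^3_{\geq0}$. Fix $\rho,a>0$, which will stand for $\beta/\gamma$ and $\eta/\gamma$. For $r,v\geq0$ define:
\begin{align}
Y_x(r)&\triangleq E_0+I_0+S_0(1-e^{-\rho r})-r,\label{eq:Y}\\
F_x(r,v)&\triangleq 2a\max\{Y_x(r),0\}-2(1+a)\sqrt v.\label{eq:F}
\end{align}
Since $F_x$ decreases in $v$, we have the following comparison principle.
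\begin{itemize}
\item[(C)] Let $r,p,q\geq0$ be absolutely continuous, with $r$ nondecreasing and $p(0)\leq q(0)$. If $\dot p\leq\dot rF_x(r,p)$ and $\dot q\geq\dot rF_x(r,q)$ almost everywhere, then $p\leq q$.
\end{itemize}
Indeed, $\dot p-\dot q\leq0$ almost everywhere on $\{p>q\}$. By Peano's theorem, the inequality $F_x(r,0)\geq0$ and (C), the problem
\[
v'(r)=F_x(r,v(r)),\qquad v(0)=I_0^2,
\]
has a unique solution $v_x\geq0$ on $[0,\infty[$. It is nonincreasing wherever $Y_x\leq0$, and in particular for $r\geq|x|_1$. The monotonicity of $F_x$ also gives $|v_x-v_{\tilde x}|'\leq2a|x-\tilde x|_1$ almost everywhere. Hence
\[
P(x)\triangleq\max_{r\geq0}\sqrt{v_x(r)}
\]
is well defined and continuous. For the SIR model we put $E_0=0$ and define instead $P(x)\triangleq\max_{r\geq0}Y_x(r)$.

\begin{proposition}\label{prop:P2}
The function $P^2$ is convex.
\end{proposition}
\begin{proof}
The function $Y_x(r)$ is affine in $x$. For the SIR model $P$ is thus convex and nonnegative, which suffices.

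For the SEIR model it follows that $(x,v)\mapsto F_x(r,v)$ is convex. Let $x=(1-\theta)x^1+\theta x^2$ and $q\triangleq(1-\theta)v_{x^1}+\theta v_{x^2}$, with $\theta\in[0,1]$. Then $q'\geq F_x(r,q)$, and $q(0)\geq v_x(0)$ by convexity of the square. By (C),
\[
v_x\leq q\leq(1-\theta)P(x^1)^2+\theta P(x^2)^2.\qedhere
\]
\end{proof}

The next result identifies $P$ as the peak.

\begin{proposition}\label{prop:peak}
Consider a solution of \eqref{eq:SEIR} from $x$ with $E_0+I_0>0$, under any input. If $\beta/\gamma\leq\rho$ and $\eta/\gamma\leq a$ at all times, then $\sup_tI(t)\leq P(x)$. If both inequalities are reversed, then $\sup_tI(t)\geq P(x)$. The same holds for the SIR model, without the condition on $\eta$.
\end{proposition}
\begin{proof}
Let $r(t)\triangleq\int_0^t\gamma I$. Then
\[
S=S_0\exp\Big(-\int_0^t\frac\beta\gamma\,\dot r\Big),\qquad E+I=|x|_1-S-r,\qquad
\frac{d}{dt}I^2=\dot r\Big(2\frac\eta\gamma E-2I\Big).
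\]
In the first case $E+I\leq Y_x(r)$, so that $\frac{d}{dt}I^2\leq\dot rF_x(r,I^2)$. By (C), $I(t)^2\leq v_x(r(t))\leq P(x)^2$.

In the second case $E+I\geq\max\{Y_x(r),0\}$, and (C) gives $I(t)^2\geq v_x(r(t))$. The monotone bounded functions $S$ and $r$ converge, and hence so does $E+I$. Its limit is zero, because $\int_0^\infty\gamma I$ and $\int_0^\infty\eta E$ are at most $|x|_1$. Thus $Y_x(r_\infty)\leq0$, where $r_\infty\triangleq\lim r(t)$. As $Y_x$ is concave and $Y_x(0)>0$, we have $Y_x\leq0$ beyond $r_\infty$. So $v_x$ attains its maximum in $[0,r_\infty]$, and $\sup_tI(t)\geq P(x)$.

For the SIR model the bounds on $E+I$ are already bounds on $I$, and the argument about $r_\infty$ is unchanged.
\end{proof}

\subsection{The Sets of One Region and of a Network}

Let $P_-$ and $P_+$ denote $P$ for the ratios $\rho,a$ of the constant inputs $u_-\triangleq(\beta_{\min},\gamma_{\max})$ and $u_+\triangleq(\beta_{\max},\gamma_{\min})$, respectively. For the SIR model $\gamma_{\min}=\gamma_{\max}=\gamma$. These are the inputs found numerically along the barriers in \cite{ELS}.

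\begin{theorem}\label{thm:convex}
For the perfect SIR and SEIR models, the sets $\A^*$ and $\M^*$ are convex, and
\[
\A^*=\{x\in\Pi:P_-(x)\leq\Ic\},\qquad \M^*=\{x\in\Pi:P_+(x)\leq\Ic\}.
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:peak}, the peak from $x\notin\Z$ lies between $P_-(x)$ and $P_+(x)$ for every input, and $u_-$ and $u_+$ attain these values. So $\A$ and $\M$ agree with the two sublevel sets outside $\Z$. The sublevel sets are closed, and convex by Proposition~\ref{prop:P2}. Each contains the point with $S=E=0$ and $I=\Ic$, so each is the closure of its part outside $\Z$.
\end{proof}

Let $\Theta(t)$ be the transition matrix of the linear system $\dot h^j=\sum_lw_{jl}(h^l-h^j)$. It is row-stochastic, and $\Theta_{jl}(t)$ is the fraction of the people in region $j$ at time $t$ who started in region $l$.

\begin{theorem}\label{thm:network}
For the perfect SIR and SEIR models, every travel schedule and all inputs,
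\begin{equation}\label{eq:networkbound}
I^j(t)^2\leq P_+(x^j(t))^2\leq\sum_{l=1}^N\Theta_{jl}(t)\,P_+(x^l(0))^2,\qquad t\geq0 .
\end{equation}
If all regions use $u_-$, the same holds with $P_-$. Consequently, for every $N\geq2$,
\[
\A_N=(\A^*)^N\cup\Z^N,\qquad \M_N=(\M^*)^N\cup\Z^N .
\]
\end{theorem}
\begin{proof}
In an isolated region $P_+$ is nonincreasing under every input. This is clear on $\Z$. Outside $\Z$, follow the given input up to time $t$ and use $u_+$ afterwards. By Proposition~\ref{prop:peak}, the peak after time $t$ equals $P_+(x(t))$ and is at most $P_+(x(0))$. Similarly, $P_-$ is nonincreasing under $u_-$.

Now add a coordinate $h$ with $\dot h=0$. The set $\{(x,h)\in\Pi\times\RR:P_+(x)^2\leq h\}$ is closed, convex and positively invariant. Proposition~\ref{prop:invariant}, with $h^j(0)=P_+(x^j(0))^2$, gives the second inequality in \eqref{eq:networkbound}. The first follows from the definition of $P$ at $r=0$. For $P_-$, take $U_0=\{u_-\}$. The last assertion follows from Theorem~\ref{thm:convex} and Proposition~\ref{prop:mixing}(ii).
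\end{proof}

\begin{remark}
The definition of $\A_N$ allows the inputs to depend on the travel schedule. The proof shows that this knowledge is not needed, since $u_-$ works for all schedules.
\end{remark}

\section{Analysis of the Staged Models (Problem~\ref{pb2})}\label{sec:staged}

Write \eqref{eq:staged} as $\dot x=Qx+\beta SI\,\nu$, where $Q$ is a constant matrix and $\nu\triangleq(-1,1,0,\dots,0)^\top$. Let $\kappa(t)$ be the value of the linear form $I$ at $e^{Qt}\nu$. This is the probability of being infective at time $t$ after infection. It is positive for $t>0$, and
\begin{equation}\label{eq:kappa}
\kappa(t)=k_1\cdots k_m\,\frac{t^m}{m!}+O(t^{m+1}).
\end{equation}
We first show that, over a short time, withholding infections lowers $I$.

\begin{proposition}\label{prop:short}
There is a $\tau_0>0$, depending only on the staged model and $\beta_{\max}$, with the following property. Let $\tau\leq\tau_0$, and let $x,\tilde x:[0,\tau]\to\Pi$ have the same initial value and satisfy
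\[
\dot{\tilde x}=Q\tilde x+b(t)\tilde S\tilde I\,\nu,\qquad \dot x=Qx+\big(b(t)SI-\psi(t)\big)\nu,
\]
where $b$ is measurable, $0\leq b\leq\beta_{\max}$, and $\psi\geq0$ is integrable. Then
\[
\tilde I(t)-I(t)\geq\frac12\int_0^t\kappa(t-s)\psi(s)\,ds,\qquad t\in[0,\tau].
\]
\end{proposition}
\begin{proof}
The difference $\xi\triangleq\tilde x-x$ satisfies $\dot\xi=Q\xi+(\psi+\varepsilon)\nu$, where $|\varepsilon|\leq\beta_{\max}|\xi|_1$. By Gronwall's inequality, $|\varepsilon(s)|\leq C\int_0^s\psi$ for $s\leq1$, with $C$ depending only on $Q$ and $\beta_{\max}$. Variation of constants and Fubini's theorem give
\[
\tilde I(t)-I(t)=\int_0^t\kappa(t-s)\big(\psi(s)+\varepsilon(s)\big)ds\geq\int_0^t\Big(\kappa(t-s)-C\int_0^{t-s}\kappa\Big)\psi(s)\,ds .
\]
By \eqref{eq:kappa} we may choose $\tau_0\leq1$ such that $C\int_0^t\kappa\leq\frac12\kappa(t)$ on $[0,\tau_0]$.
\end{proof}

Call two states of $\M\setminus\Z$ a \emph{bad pair} for $\M$ if their midpoint is not in $\M$, and likewise for $\A$. A bad pair shows that $\M^*$ (respectively $\A^*$) is not convex. By Proposition~\ref{prop:mixing}(i), it also gives two safe regions that travel makes unsafe. In the case of $\A$, no choice of inputs then prevents the breach.

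\begin{theorem}\label{thm:staged}
Consider the staged model \eqref{eq:staged}, with any rates and any $0<\beta_{\min}\leq\beta_{\max}$.
\begin{itemize}
\item[(i)] If $(m,n)=(1,2)$ and $k_1=k_2+k_3$, then $\A^*$ and $\M^*$ are convex.
\item[(ii)] Let $d\geq3$, excluding case (i). If $n=1$ and $k_{d-1}(1-\Ic)\leq k_d\Ic$, then $\M=\A=G_\Pi$. In every other case both $\A$ and $\M$ have a bad pair.
\item[(iii)] Let $(m,n)=(0,2)$. Then $\A$ has a bad pair if $\beta_{\min}\Ic>k_1+k_2$, and $\M$ has one if $\beta_{\max}\Ic>k_1+k_2$.
\end{itemize}
Hence the sets are convex for all caps and contact bounds exactly for types $(0,1)$ and $(1,1)$ and in case (i).
\end{theorem}

\begin{proof}
In case (i), direct differentiation shows that
\[
\Lambda x\triangleq\Big(\frac{k_1}{k_2}S,\ \frac{k_1y_1+k_3y_2}{k_2},\ y_2+y_3\Big)
\]
solves \eqref{eq:SEIR} with $\eta=k_2$, $\gamma=k_3$ and the same $\beta$. By Proposition~\ref{prop:peak}, the sets $\A\setminus\Z$ and $\M\setminus\Z$ are sublevel sets in $\Pi\setminus\Z$ of $P_-^2\circ\Lambda$ and $P_+^2\circ\Lambda$. These functions are convex by Proposition~\ref{prop:P2}.

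In the trivial case of (ii), we have $\dot I\leq k_{d-1}(1-I)-k_dI\leq0$ whenever $I\geq\Ic$, which proves the claim.

It remains to construct the bad pairs. Let $\beta_0\triangleq\beta_{\min}$ when treating $\A$, and $\beta_0\triangleq\beta_{\max}$ when treating $\M$. Let $g_1(x)$ and $g_2(x)$ denote $\dot I$ and $\ddot I$ for the constant input $\beta_0$. Then
\[
g_1=J-k_dy_d,\qquad g_2=\dot J-k_d(k_{d-1}y_{d-1}-k_dy_d),
\]
where $J=k_my_m$ if $m\geq1$ and $J=\beta_0SI$ if $m=0$.

\emph{Step 1: tangent points.} The set $\T\triangleq\{I=\Ic,\ g_1=0\}$ is an affine subspace with coordinates $(S,y_1,\dots,y_{d-2})$. Let $z^0$ be the point at which these coordinates vanish. Its last two components are
\[
(y_{d-1},y_d)=(k_d\Ic/k_{d-1},\,\Ic)\ \text{ if } n=1,\qquad (y_{d-1},y_d)=(\Ic,\,0)\ \text{ if } n\geq2 .
\]
In both cases $|z^0|_1<1$ and $g_2(z^0)=-k_{d-1}k_d\Ic<0$. Small positive coordinates give interior points of $\Pi$.

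We claim that $\T$ contains interior points $z^1,z^2$ of $\Pi$, arbitrarily close to $z^0$, such that
\begin{equation}\label{eq:pair}
S(z^1)>S(z^2),\qquad g_2(z^1)<g_2(z^2).
\end{equation}
In the coordinates of $\T$ we compute:
\[
\begin{array}{ll}
m\geq2: & \partial g_2/\partial y_{m-1}=k_{m-1}k_m,\\[2pt]
m\leq1,\ n\geq3: & \partial g_2/\partial y_{d-2}=k_{d-1}k_d,\\[2pt]
(m,n)=(1,2): & g_2=-k_2k_3\Ic+k_1\beta_0\Ic S+k_1(k_2+k_3-k_1)y_1,\\[2pt]
(m,n)=(0,2): & g_2=-k_1k_2\Ic+\beta_0\Ic(k_1+k_2-\beta_0\Ic)S.
\end{array}
\]
In the first three cases, choose two points with equal $S$ and $g_2(z^1)<g_2(z^2)$, and then increase the coordinate $S$ of $z^1$ slightly. In the last case $g_2$ decreases in $S$, by the hypothesis of (iii). This proves the claim.

\emph{Step 2: a neighbourhood of $z^0$.} The solution from $z^0$ has $S\equiv0$, so it does not depend on the input and tends to zero. It satisfies $I(t)<\Ic$ for $t>0$. For $n=1$ this is because the inflow $k_{d-1}y_{d-1}$ decreases strictly from $k_d\Ic$, and for $n\geq2$ because $\dot I=-k_dy_d<0$.

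Choose $\tau\in\,]0,\tau_0]$ such that $g_2<0$ along this solution on $[0,\tau]$, and $T\geq\tau$ such that $|x(T)|_1<\Ic$. Dependence on the initial state is continuous on $[0,T]$, uniformly in the input, and $I(t)\leq|x(T)|_1$ for $t\geq T$. So $z^0$ has a relatively open neighbourhood $V$ in $\Pi$ such that solutions starting in $V$ satisfy:
\begin{itemize}
\item[(a)] $\ddot I<0$ on $[0,\tau]$ for the input $\beta_0$;
\item[(b)] $I<\Ic$ on $[\tau,\infty[$ for every input.
\end{itemize}

\emph{Step 3: two safe states.} Take $z^1,z^2\in V$ as in Step 1, and let $x^i(t)$ be the solution with input $\beta_0$ and $x^i(0)=z^i$. We have
\[
I^1(t)-I^2(t)=\tfrac12\big(g_2(z^1)-g_2(z^2)\big)t^2+O(t^3).
\]
By \eqref{eq:pair}, there is thus a $\delta\in\,]0,\tau[$ such that, on $[-\delta,0[$, both solutions lie in $V\setminus\Z$ and
\begin{equation}\label{eq:cov}
(S^1-S^2)(I^1-I^2)<0 .
\end{equation}
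By (a), $I^i$ is concave on $[-\delta,\tau-\delta]$, with maximum $\Ic$ at $t=0$. By (b) it stays below the cap afterwards. Hence $x^i(-\delta)\in\A$.

If $\beta_0=\beta_{\max}$, consider any other input $\beta(t)$ from $x^i(-\delta)$. Proposition~\ref{prop:short}, with $b=\beta_{\max}$ and $\psi=(\beta_{\max}-\beta)SI$, gives $I\leq I^i\leq\Ic$ on $[-\delta,\tau-\delta]$. Property (b) applies afterwards, so $x^i(-\delta)\in\M$.

\emph{Step 4: their midpoint.} The average $\bar x\triangleq\frac12(x^1+x^2)$ satisfies $\bar I(0)=\Ic$ and
\[
\dot{\bar x}=Q\bar x+\beta_0\Big(\bar S\bar I+\tfrac14(S^1-S^2)(I^1-I^2)\Big)\nu .
\]
Let $\tilde x$ solve \eqref{eq:staged} with $\tilde x(-\delta)=\bar x(-\delta)$ and any input $b(t)\geq\beta_0$. Proposition~\ref{prop:short} applies to $\bar x$ and $\tilde x$ with
\[
\psi=(b-\beta_0)\bar S\bar I-\tfrac14\beta_0(S^1-S^2)(I^1-I^2),
\]
which is positive on $[-\delta,0[$ by \eqref{eq:cov}. Therefore $\tilde I(0)>\Ic$. If $\beta_0=\beta_{\min}$ this covers every input, so the midpoint is not in $\A$. If $\beta_0=\beta_{\max}$, it is not in $\M$.

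The final assertion follows from (i)--(iii) and Theorem~\ref{thm:convex}.
\end{proof}

\begin{remark}
The obstruction is \eqref{eq:pair}: two epidemics touch the cap, and the one with more susceptibles has the sharper peak. The SEIR model escapes because $\ddot I=\eta\Ic(\beta S-\gamma)$ at its tangent points, which is an increasing function of $S$ alone.
\end{remark}

\section{MRPI for the Imperfect Models (Problem~\ref{pb3})}\label{sec:imperfect}

\begin{proposition}
For the imperfect SIR model, $\M^*$ is convex, and so $\M$ tolerates travel.
\end{proposition}
\begin{proof}
Let $s_0\triangleq\gamma_{\min}/\beta_{\min}$. Put $h=\Ic$ on $[0,s_0]$, and continue $h$ by
\[
h'(S)=-1+\frac{\gamma_{\min}}{\hat\beta(h)S}
\]
up to its first zero $s_1$. Beyond $s_0$ we have $h'<0$, so $\hat\beta(h)S$ increases and $h'$ decreases. Thus $h$ is concave. It suffices to show that $\M\setminus\Z=\{x\in\Pi:S<s_1,\ 0<I\leq h(S)\}$.

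If $S\leq s_0$, then $\dot I\leq0$ whenever $I\geq\Ic$. If $S>s_0$ and $I>0$, then $S$ decreases and $dI/dS\geq-1+\gamma_{\min}/(\hat\beta(I)S)$. So solutions that start on or below the graph of $h$ stay there. From any other state of $G_\Pi\setminus\Z$, the input $\gamma_{\min}$ makes $I$ increase until $S=s_0$. By uniqueness this solution does not meet the graph, so it breaches the cap.
\end{proof}

For the imperfect SEIR model, $\M=G_\Pi$ if and only if $\eta_{\max}(1-\Ic)\leq\gamma_{\max}\Ic$, see \cite{ELS}.

\begin{proposition}
Consider the imperfect SEIR model with $\eta_{\max}(1-\Ic)>\gamma_{\max}\Ic$. If $\beta_{\max}>2\beta_{\min}$, then $\M$ has a bad pair.
\end{proposition}
\begin{proof}
Let $E^0\triangleq\gamma_{\max}\Ic/\eta_{\max}$ and $z^0\triangleq(0,E^0,\Ic)$, so that $|z^0|_1<1$. The set
\[
\Omega\triangleq\{x\in G_\Pi: S\leq\gamma_{\min}/(2\beta_{\max}),\ E+I\leq E^0+\Ic\}
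\]
lies in $\M$. Indeed, the bound on $S$ gives $\frac{d}{dt}(E+I)\leq-\frac12\gamma_{\min}I$, and the bound on $E+I$ gives $\dot I\leq0$ whenever $I\geq\Ic$.

The set $\M$ does not depend on which locally Lipschitz extension of the feedback is used above the cap, so we now use the affine formulas \eqref{eq:feedback} throughout. For $\eta\equiv\eta_{\max}$, at the points $(S,E^0,\Ic)$ we have
\begin{equation}\label{eq:Idd}
\dot I=0,\qquad\ddot I=\eta_{\max}\Ic(\beta_{\min}S-\gamma_{\max}).
\end{equation}
For $x$ near $z^0$, let $W(x)$ be the nearby local maximum of $I$ along the $\eta_{\max}$-solution through $x$, forwards or backwards in time. By the implicit function theorem $W$ is smooth. It is constant along these solutions, and $W\geq I$ with equality at $z^0$, so $\nabla W(z^0)=(0,0,1)$. In a small ball around $z^0$, every input therefore gives
\[
\dot W=(\eta-\eta_{\max})E\,(\partial_IW-\partial_EW)\leq0 .
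\]
A solution starting in $\Pi$ with $W\leq\Ic$ thus respects the cap while it is in the ball. Meanwhile $E+I$ decreases at a rate bounded away from zero. If the solution starts close enough to $z^0$, it enters $\Omega$ before it can leave the ball, and so its initial state is in $\M$.

Let $x^i(t)$ be the $\eta_{\max}$-solutions with $x^i(0)=(s^i,E^0,\Ic)$, where $0<s^2<s^1$ are small. We have just shown that $x^i(-\delta)\in\M\setminus\Z$ for small $\delta$. By \eqref{eq:Idd}, $I^1-I^2=Kt^2+O(t^3)$ with $K>0$.

Put $\varphi(I)\triangleq\hat\beta(I)I$, so that $\varphi'(\Ic)=2\beta_{\min}-\beta_{\max}<0$. The average $\bar x$ satisfies $f(\bar x,\eta_{\max})-\dot{\bar x}=(-\psi,\psi,O(t^4))$, where
\[
\psi=-\tfrac14\varphi'(\Ic)(S^1-S^2)(I^1-I^2)+O(t^4)=K't^2+O(t^3),\qquad K'>0 .
\]
Let $\bar x+\xi$ be the $\eta_{\max}$-solution with $\xi(-\delta)=0$. On $[-\delta,0]$, Gronwall's inequality gives $\xi=O(\delta^3)$, and then $\xi_E=\frac13K'(t^3+\delta^3)+O(\delta^4)$. Since $\dot\xi_I=\eta_{\max}\xi_E+O(|\xi_I|)+O(\delta^4)$, we obtain
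\[
\xi_I(0)=\tfrac14\eta_{\max}K'\delta^4+O(\delta^5)>0
\]
for small $\delta$. As $\bar I(0)=\Ic$, the midpoint $\bar x(-\delta)$ is not in $\M$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Perfect SEIR Example}

Take the parameters $\beta_{\max}=1$, $\gamma_{\min}=\eta=\frac15$ and $\Ic=0.3$ from \cite{ELS}, so that $\rho=5$ and $a=1$ for $P_+$. From $x^1=(0,0.8,0)$ the input $u_+$ gives $I(t)=0.16\,te^{-t/5}$, so $P_+(x^1)=0.8/e<0.3$. For $x^2=(0.2,0.3,0.3)$ we have $Y_{x^2}\leq0.6$, so $F_{x^2}(r,0.09)\leq0$ and $P_+(x^2)=0.3$ by (C).

By Theorem~\ref{thm:convex} the segment $[x^1,x^2]$ lies in $\M$. By Theorem~\ref{thm:network}, any number of regions with states on this segment may drop all interventions and allow unrestricted travel. More generally, the convex hull of finitely many points of $\M\setminus\Z$, such as points on the barrier curves of \cite{ELS}, is a polytope inside $\M$. The same holds for $\A$.

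\subsection{Dilution with Immune Individuals}

The state $0$ describes a region in which everybody is immune. Mixing it in equal parts with a region in state $x$ gives the state $x/2$. In the SEIR model with constant rates this lowers the peak, since Proposition~\ref{prop:P2} gives $P(x/2)\leq P(x)/\sqrt2$. With many latent stages it can raise the peak by any factor.

\begin{proposition}\label{prop:dilution}
Let $\gamma\geq6$. Consider the staged model of type $(m,1)$ with $k_1=\dots=k_m=m$, $k_{m+1}=\gamma$ and $\beta\equiv\gamma^2$, so that $\mathcal R_0=\gamma$. For all large $m$ there is a state $x\in\Pi$ whose peak is less than $2/\gamma$, while the peak from $x/2$ exceeds $1/(30\sqrt\gamma)$.
\end{proposition}
\begin{proof}
On $[0,1]$ let $q(t)\triangleq1+\gamma(1-t)$ and $h\triangleq q^{-1}+q^{-2}$, and put $h=0$ for $t>1$. Define $x$ by
\[
S=\tfrac12,\qquad I=\frac1{\gamma(1+\gamma)},\qquad y_{m+1-j}=\int_{(j-1)/m}^{j/m}h\quad(1\leq j\leq m).
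\]
The total infected proportion is $(1+\ln(1+\gamma))/\gamma\leq\frac12$, so $x\in\Pi$.

We first pass to the limit $m\to\infty$. The solution satisfies
\[
I_m(t)=H_m(t)+\int_0^t\kappa_m(t-s)\beta S_mI_m\,ds,\qquad S_m(t)=S(0)-\int_0^t\beta S_mI_m\,ds,
\]
where $H_m$ counts the infectives among those initially infected. An individual in stage $m+1-j$ becomes infective after a time with mean $j/m$ and variance at most $1/m$. The onset times of the initially exposed therefore converge weakly to the measure $h(t)\,dt$. Since the limit has no atoms, the distribution functions converge uniformly. Integration by parts then shows that $H_m$ converges uniformly to $I(0)e^{-\gamma t}+\int_0^te^{-\gamma(t-s)}h(s)\,ds$.

Likewise $\kappa_m(t)\to e^{-\gamma(t-1)}\mathbf 1_{t>1}$ for $t\neq1$, and hence in $L^1(0,2)$ because $0\leq\kappa_m\leq1$. By Gronwall's inequality, $(S_m,I_m)$ converges uniformly on $[0,2]$ to the solution of
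\[
\dot S=-\beta SI,\qquad \dot I+\gamma I=\begin{cases}h(t),&0<t<1,\\ -\dot S(t-1),&1<t<2.\end{cases}
\]
The same holds for $x/2$, with $S(0)$, $I(0)$ and $h$ halved.

For $x$, the limit on $[0,1]$ is $I=1/(\gamma q)$ and $S=q/(2(1+\gamma))$. The incidence is constant and less than one, so $I\leq1/\gamma$ on all of $[0,2]$. Moreover,
\[
|x_m(2)|_1=|x|_1-\gamma\int_0^2I_m\ \longrightarrow\ S(1)+I(2)\leq\frac{3}{2\gamma}.
\]
Since $I_m(t)\leq|x_m(2)|_1$ for $t\geq2$, the peak is less than $2/\gamma$ for large $m$.

For $x/2$, the limit on $[0,1]$ is $I=1/(2\gamma q)$ and $S=\frac14\sqrt{q/(1+\gamma)}$. During $[1-1/\gamma,1]$ the function $q$ falls from $2$ to $1$. At least a fraction $e^{-1}$ of those infected in this interval are infective at time $2$. Hence
\[
I(2)\geq\frac{\sqrt2-1}{4e\sqrt{1+\gamma}}>\frac1{30\sqrt\gamma},
\]
and the strict inequality persists for large $m$.
\end{proof}

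The ratio of the two peaks exceeds $\sqrt{\mathcal R_0}/60$. By Proposition~\ref{prop:mixing}(i), there is thus no constant $C$, valid for all staged models, such that isolated peaks below $\Ic/C$ guarantee the cap $\Ic$ under travel. The reproduction numbers in this example are far larger than realistic ones.

\section{Discussion}\label{sec:discussion}

For the perfect SIR and SEIR models, the sets computed for one region remain valid in any network of such regions, however people travel, provided that travel does not depend on disease status. This rests on a convexity that is easily lost. Splitting the latent period of the SEIR model into two stages destroys it for all rates and every nontrivial cap. A guarantee about travel obtained from the SEIR model therefore does not automatically transfer to a more detailed model.

Two cases are not decided here: type $(0,2)$ when the relevant contact rate satisfies $\beta\Ic\leq k_1+k_2$, and the imperfect SEIR model with $\beta_{\max}\leq2\beta_{\min}$. The breaches constructed in Theorem~\ref{thm:staged} are small, whereas those of Proposition~\ref{prop:dilution} need extreme parameters, so the safety margin required for realistic staged models is still to be found. Travel that depends on disease status, and regions with different caps, also lie outside our results.

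\end{document}
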